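# The Revised Bellman's Equation for Cache-Assisted Multicast: An Asymptotically Exact Value and a Policy with Worst-Case Ratio $\Theta(\sqrt{\lambda T})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station serves Poisson requests for a file of finite lifetime, and chooses which cache nodes store the file when they overhear a transmission. Locations and channels are i.i.d. across requests. Lv, Huang and Wang handle the random number of requests by a revised Bellman's equation, which averages the fixed-horizon value functions over the Poisson distribution. In this paper, we determine the worst-case loss of this averaging when the fixed-horizon value functions are exact. Let $\mu=\lambda T$ be the expected number of requests. As an estimate of the optimal cost, the average is accurate: for every $\mu$ we find the exact worst-case ratio, which is $1+(2\pi\mu)^{-1/2}+O(1/\mu)$. As a scheduling rule, it is not: the worst-case ratio of its cost to the optimum is $\Theta(\sqrt\mu)$. The lower bound uses disjoint service regions, widely spread pathlosses, and a specially constructed shadowing distribution that is i.i.d. across links. Finally, we show that evaluating the value function at the mean horizon, instead of averaging it, gives a policy within a factor $1+(2\pi\mu)^{-1/2}+O(1/\mu)$ of the optimum on every network.

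## I. Introduction

When cache nodes have no backhaul, they must obtain a file from the downlink that serves the users. A stronger transmission costs more now, but it reaches more cache nodes and offloads later requests. The right strength depends on how many requests are still to come, and the base station (BS) knows only the distribution of this number.

### A. Related Works

This problem was formulated in [1]. The solution proposed there first computes the optimal cost $V_n$ for each fixed number $n$ of requests. It then scores an action by its immediate cost plus the Poisson average of the $V_n$ at the next state. We call the resulting rule the *mixture policy*. It is stated to be optimal in [1, Lemma 2]. The later version [2] shows that the average is a lower bound on the optimal cost and describes the policy as suboptimal. In [3], the step is called heuristic and is replaced by a recursion indexed by the request count. To our knowledge, neither the gap in the lower bound nor the loss of the policy has been quantified.

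In general terms, the average is an information relaxation [4], and the mixture policy is the QMDP rule [5] with the number of requests as the hidden state. Such rules are known to behave as if uncertainty will vanish after one step. Their loss can be written as a sum of one-step gaps [6], [7], and we use this decomposition in Theorem 2. The comparison of $\mathbb Ev(N)$ with $v(\mathbb EN)$ for concave $v$ and Poisson $N$ is the Poisson concavity ratio of [8]. Our networks without shadowing are versions of non-additive multislope ski rental [9]. Prophet inequalities with Poisson arrivals were studied in [10] for optimal stopping. None of these works gives a ratio for the caching problem, where the state and the opportunities to transmit both depend on past decisions.

### B. Our Contributions

We ask what is lost by averaging over the horizon. The answer is very different for the value and for the policy.

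- **The value.** The largest possible ratio of the optimal cost to the Poisson average is an explicit function $\Gamma(\mu)=1+(2\pi\mu)^{-1/2}+O(1/\mu)$. It is sharp for every $\mu$ (Theorem 1).
- **The policy.** The mixture policy costs at most $1+2\sqrt\mu$ times the optimum, provided the BS selects the storing nodes (Theorem 2). The order $\sqrt\mu$ is attained for all large $\mu$, with disjoint service regions and a constructed shadowing distribution common to all links (Theorem 3). Without shadowing, the ratio can still approach $3/2$ as $\mu\to\infty$ (Proposition 1).
- **A repair.** Replacing $\mathbb EV_N$ by a suitably defined $V_{\mathbb EN}$ gives a policy within $\Gamma(\mu)$ of the optimum on every network (Theorem 1). Approximation guarantees for a fixed number of requests also carry over to Poisson requests (Corollary 1).

These are worst-case results, and the lower bounds use widely spread pathlosses. They concern the treatment of the horizon with exact value functions, not the further linear approximation in [1, Sec. IV].

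Section II gives the model. Section III studies the value and the repaired policy, and Section IV studies the mixture policy. Section V concludes.

## II. System Model

### A. File Request Model

We consider one file with one segment. With several segments, the value functions add and the policies below act on each segment separately, so the ratios are unchanged. Time is scaled so that requests arrive at rate one, and the lifetime is $\mu=\lambda T$. We write $t$ for the remaining lifetime and $N_t$ for a Poisson variable with mean $t$.

There are finitely many cache nodes with arbitrary service regions. The state $B$ is the set of nodes holding the file. A request is a *hit* if the user lies in the region of a node in $B$, and a *miss* otherwise. A user lying in no region is *uncovered*.

### B. Downlink Transmission Model

Let $g$ be the large-scale gain of a receiver, that is, the product of its pathloss and shadowing coefficients. In the physical layer of [1], the least weighted cost of energy and time needed to reach this receiver is
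$$
\phi(g)=\min_{P>0}\frac{R_F(w_eP+w_t)}{\mathbb E\log_2\!\big(1+gP\|\mathbf h\|^2/(N_T\sigma_z^2)\big)},\qquad \mathbf h\sim\mathcal{CN}(0,\mathbf I),
$$
where $w_e,w_t>0$. We call $\phi(g)$ the *price* of the receiver. The same transmission reaches every receiver of lower price. We use only that $\phi$ is a continuous decreasing bijection of $(0,\infty)$. Pathlosses and the shadowing distribution are free parameters of the network.

At each request, the BS observes the user's location, the user's price $y$ and the node prices $x_i$. These data are i.i.d. across requests and independent of the arrival times, and $\mathbb Ey<\infty$.

**Definition 1 (Actions).** An action is a pair $(c,B')$, consisting of a cost $c$, called the *level*, and a next state $B'$. On a hit, the only action is $(0,B)$. On a miss, the BS chooses
$$
c\ge y,\qquad B\subseteq B'\subseteq B\cup\{i:x_i\le c\}.
$$

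The choice of storing nodes is explicit in [2, Definition 2]. One may instead require every node with $x_i\le c$ to store the file, as in [1, Sec. IV-A]. Among our results, only Theorem 2 depends on this choice.

Let $r(B)=\mathbb E[y\,\mathbf 1\{\text{miss}\}]$ be the least expected cost of one request. It is nonincreasing in $B$.

## III. Accuracy of the Revised Bellman's Equation

### A. Value Functions and Policies

Define the Bellman operator
$$
(\mathcal Tv)(B)=\mathbb E\min_{(c,B')}\{c+v(B')\}.
$$
It is monotone and commutes with adding constants. The optimal cost for exactly $n$ requests is $V_n=\mathcal T^n0$. The optimal cost $W_t$ for Poisson requests satisfies
$$
W_t=\int_0^te^{-(t-s)}\,\mathcal TW_s\,ds. \tag{1}
$$
The revised Bellman's equation replaces $W_t$ by $M_t=\mathbb EV_{N_t}$. We also extend $V$ to real horizons by
$$
V_t=t\,r\quad(0\le t\le1),\qquad V_{t+1}=\mathcal TV_t\quad(t\ge0). \tag{2}
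$$
This agrees with $V_n$ at integers because $\mathcal T0=r$.

**Definition 2 (Policies).** At a request with remaining lifetime $t$, the *mixture policy* minimizes $c+M_t(B')$, and the *mean-horizon policy* minimizes $c+V_t(B')$. Ties are broken by any measurable rule. The expected costs of the two policies are $J_t^{\rm mix}$ and $J_t^{\rm mean}$.

Inequalities between value functions hold at every state. In ratios and examples, the initial state is empty.

### B. Concavity in the Horizon

Let $p_t=\Pr(N_t=\lfloor t\rfloor)$. Summing the Poisson probabilities gives $\mathbb E(t-N_t)^+=t\,p_t$.

**Lemma 1 (Concavity).** For every $B$, the function $t\mapsto V_t(B)$ is concave and nondecreasing, and it is linear on $[0,1]$ with $V_0(B)=0$. Every function $v$ with these properties satisfies, for $t>0$,
$$
\max\{1-p_t,\;1-e^{-1}\}\,v(t)\le\mathbb Ev(N_t)\le v(t). \tag{3}
$$

*Proof.* If $v_t(B)$ is concave in $t$ for every $B$, then so is $\mathcal Tv_t(B)$, which is an expectation of minima of concave functions. Hence $V$ is concave on $[1,2]$.

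Serving the user at its own price gives $V_{1+s}=\mathcal T(sr)\le(1+s)r$ for $s\in[0,1]$, with equality at $s=0$. Thus the slope does not increase at $t=1$, and $V$ is concave on $[0,2]$.

By (2), concavity on $[0,n]$ implies concavity on $[1,n+1]$. These intervals overlap for $n\ge2$, so $V$ is concave on $[0,\infty)$. Being nonnegative, it is nondecreasing.

The upper bound in (3) is Jensen's inequality. The factor $1-p_t$ follows from $v(n)\ge v(t)\min(n,t)/t$. For $t\ge1$, we have $p_t\le\max_{k\ge1}k^ke^{-k}/k!=e^{-1}$. For $t\le1$, we have $\mathbb Ev(N_t)\ge(1-e^{-t})v(1)\ge(1-e^{-1})v(t)$. ∎

### C. The Sharp Bound

Define
$$
\Gamma(\mu)=\max_{1\le a\le\mu+1}\frac{a-e^{a-1-\mu}}{\mathbb E\min(N_\mu,a)}. \tag{4}
$$

**Theorem 1 (Value and Mean-Horizon Policy).** For every network and every $\mu>0$,
$$
M_\mu\le W_\mu\le J^{\rm mean}_\mu\le\min\{V_\mu,\;\Gamma(\mu)M_\mu\}.
$$
For every $\mu$, the supremum of $W_\mu/M_\mu$ over networks equals $\Gamma(\mu)$, and it is approached with one cache node and no shadowing. Moreover, $\Gamma(\mu)\le e/(e-1)$, and
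$$
\Gamma(\mu)=1+(2\pi\mu)^{-1/2}+O(1/\mu)\qquad(\mu\to\infty).
$$

*Proof.* Conditional on the arrival times, any policy is a policy for $N_\mu$ requests. Hence $M_\mu\le W_\mu$, as in [2].

*Cost of the mean-horizon policy.* Let $Z_t=1+s$ if the first request within lifetime $t$ leaves remaining lifetime $s$, and let $Z_t=0$ if there is no request. Then $\mathbb EZ_t=\int_0^te^{-(t-s)}(1+s)\,ds=t$. Lemma 1 and Jensen's inequality give
$$
U_t:=\mathbb EV_{Z_t}=\int_0^te^{-(t-s)}V_{s+1}\,ds\le V_t.
$$

Let $\mathcal T_s$ be the Bellman operator with the minimum replaced by the action of the mean-horizon policy at remaining lifetime $s$. Then $\mathcal T_sU_s\le\mathcal T_sV_s=V_{s+1}$, so
$$
U_t\ge\int_0^te^{-(t-s)}\,\mathcal T_sU_s\,ds.
$$
The cost $J^{\rm mean}$ satisfies the same relation with equality. It is bounded for $t\le\mu$, since the policy always has $c\le y+V_t(B)$. Thus $d=\sup_{t\le\mu,\,B}(J_t^{\rm mean}-U_t)^+$ is finite and satisfies $d\le(1-e^{-\mu})d$. It follows that $d=0$ and $J_\mu^{\rm mean}\le U_\mu\le V_\mu$.

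*Comparison of $U_\mu$ and $M_\mu$.* By Lemma 1, $t\mapsto V_t(B)$ is a nonnegative mixture of the function $t$ and the functions $\min(t,a)$ with $a\ge1$. For the function $t$, the expectations at $Z_\mu$ and $N_\mu$ are equal. For $1\le a\le\mu+1$, integration gives
$$
\mathbb E\min(Z_\mu,a)=a-e^{a-1-\mu}.
$$
For larger $a$, this expectation stays equal to $\mu$ while $\mathbb E\min(N_\mu,a)$ increases. Hence $U_\mu\le\Gamma(\mu)M_\mu$.

*Size of $\Gamma$.* The numerator in (4) is at most $\min(\mu,a)$. Applying (3) to $v(t)=\min(t,a)$ gives $\Gamma(\mu)\le e/(e-1)$ and $\Gamma(\mu)\le1/(1-p_\mu)$. For $\mu\ge1$, the choice $a=\mu$ gives $\Gamma(\mu)\ge(1-1/(e\mu))/(1-p_\mu)$. The expansion now follows from Stirling's formula.

Sharpness is proved in Appendix A. ∎

Numerically, (4) appears to peak at about $1.177$, near $\mu=0.9$. We do not use this value.

The next statement needs no exact value functions.

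**Corollary 1 (Reduction to a Fixed Horizon).** Let $n=\lceil\mu\rceil$, and consider a policy for exactly $n$ requests whose expected cost $C$ is at most $\alpha V_n$. Run it under Poisson requests, and use level $y$ on every miss after the $n$-th request. The expected cost is at most
$$
C\le\frac{\alpha\,n}{\mu(1-p_\mu)}\,W_\mu=\alpha\big(1+O(\mu^{-1/2})\big)W_\mu.
$$

*Proof.* Let $g_k$ be the expected cost of the $k$-th request, and let $\bar r$ be the expectation of $r$ at the state after $n$ requests. Since states only grow, $g_k\ge\bar r$ for $k\le n$ and $g_k\le\bar r$ for $k>n$. Thus $\sum_{k\le N}g_k\le C+(N-n)\bar r$ for every $N$. At $N=N_\mu$, the right side has expectation at most $C$. Finally, Lemma 1 gives $V_n\le(n/\mu)V_\mu$ and $(1-p_\mu)V_\mu\le M_\mu\le W_\mu$. ∎

## IV. Performance of the Mixture Policy

### A. Upper Bound

**Theorem 2 (Upper Bound).** Suppose the BS selects the storing nodes as in Definition 1. Then, for every network and every $\mu>0$,
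$$
J_\mu^{\rm mix}\le(1+2\sqrt\mu)\,M_\mu\le(1+2\sqrt\mu)\,W_\mu.
$$

*Proof.* Put $\delta_t=\mathcal TM_t-\mathbb EV_{N_t+1}$. Let $B_t$ be the state under the mixture policy at remaining lifetime $t$. Since $\frac{d}{dt}M_t=\mathbb EV_{N_t+1}-M_t$, Dynkin's formula gives
$$
J^{\rm mix}_\mu(B)=M_\mu(B)+\mathbb E\int_0^\mu\delta_t(B_t)\,dt. \tag{5}
$$

By (3), $\mathcal TM_t\le\mathcal TV_t=V_{t+1}$. For $n\le t$, concavity gives
$$
V_{t+1}-V_{n+1}\le V_t-V_n\le V_t\,(t-n)/t.
$$
For $n>t$, the left side is nonpositive. Hence $\delta_t\le p_tV_t$. Now $p_t=\mathbb E|N_t-t|/(2t)\le1/(2\sqrt t)$, and $V_t\le2M_t$ by (3). Therefore $\delta_t\le M_t/\sqrt t$.

On a miss, the action $(y,B)$ is available and every level is at least $y$. Thus the chosen action satisfies $M_t(B')\le M_t(B)$. Since $M_t$ is also nondecreasing in $t$, we have $M_t(B_t)\le M_\mu(B)$ along every path. Substitution in (5) proves the claim. ∎

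### B. A Matching Lower Bound

**Theorem 3 (Lower Bound).** There is an absolute constant $c_*>0$ with the following property. For every sufficiently large $\mu$, there is a network with disjoint service regions and with shadowing i.i.d. across all links, such that
$$
W_\mu\le5\qquad\text{and}\qquad J_\mu^{\rm mix}\ge c_*\sqrt\mu
$$
under every tie-breaking rule.

The idea is as follows. The mixture policy acts as if the number of requests will be revealed just after the current transmission. Suppose two investments are nearly tied, and this number decides between them. The imagined information is then worth order $\mu^{-1/2}$, so the policy waits whenever one more request costs less than that.

Normally the tie disappears as the lifetime runs down. In our network, overhearing moves the tie at exactly the same speed. The policy therefore keeps waiting for a constant fraction of the lifetime.

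*1) The network.* Let
$$
\theta=1-1/\mu,\qquad m=\lceil\mu^4\rceil,\qquad \kappa=\gamma/\sqrt\mu,
$$
where the constant $\gamma\in(0,1]$ is fixed in Lemma 4. We take $\mu$ large, and in particular $\kappa\ge1/\mu$. Constants in $O(\cdot)$ do not depend on $\gamma$.

Let $X$ be a random variable whose survival function $S(c)=\Pr(X>c)$ is
$$
S(c)=\begin{cases}1,&c<1,\\ 1/2,&1\le c<9/4,\\ \frac14+\frac13\big(1-\sqrt{c-2}\big)^2,&9/4\le c\le3,\\ 1/4,&3<c<4,\\ 0,&c\ge4.\end{cases}
$$
At each request, every link is independently *regular* with probability $\theta$ and *clear* otherwise. A regular link has shadowing coefficient distributed as $\phi^{-1}(X)$. A clear link has a large fixed coefficient $\eta^*$. The receivers are as follows.

- There are $m$ *light* nodes and one *heavy* node, all with pathloss coefficient $1$. On a regular link, their price is distributed as $X$.
- There is one *far* node, with pathloss coefficient $\phi^{-1}(9/4)/\phi^{-1}(1)$. On a regular link, its price is at least $9/4$, with equality with probability $1/2$.
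- Uncovered users have pathloss coefficient $\phi^{-1}(\mu^{-2})/\phi^{-1}(4)$. We take $\eta^*\ge\phi^{-1}(1)$ so large that any node on a clear link is at least as cheap as any uncovered user on a regular link. Uncovered users always have price at most $\mu^{-2}$.
- Covered users have a common pathloss, chosen by continuity so that their mean price is $\mu^2$.

A user lies in the heavy region with probability $\kappa/\mu^2$, in the far region with probability $1/\mu^3$, and in each light region with probability $3e/(m\mu^3)$. The total probability of being covered is at most $\mu^{-2}$.

Let $z=z(B)$ be the fraction of light nodes outside $B$. Let $\beta=\beta(B)$ be the indicator that the far node is outside $B$. Then
$$
r(B)=r_0+\kappa\,\mathbf 1\{\text{heavy node}\notin B\}+\frac{3ez+\beta}{\mu}, \tag{6}
$$
where $r_0\le\mu^{-2}$ is the contribution of uncovered users.

We call a request a *sweep* if its user is uncovered and has a regular link. This has probability at least $1-2/\mu$. At a sweep, every node on a clear link can decode.

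At a request in state $B$, let $z_c$ be the number of light nodes outside $B$ with price above $c$, divided by $m$. Put $\Delta=\sup_c|z_c-\mathbb Ez_c|$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [11] states that the empirical distribution function of $k$ i.i.d. samples has sup-norm error above $d$ with probability at most $2e^{-2kd^2}$. Hence
$$
\Pr(\Delta>d)\le2e^{-2md^2},\qquad\mathbb E\Delta=O(\mu^{-2}). \tag{7}
$$

*2) Two competing plans.* A *plan* is a finite, possibly empty, list $\mathbf c$ of nonnegative levels. For $\xi,\zeta\ge0$, define
$$
\Lambda(\mathbf c;\xi,\zeta)=\sum_jc_j+\xi\prod_jS(c_j)+\zeta\prod_j\mathbf 1\{c_j<9/4\},\qquad \Psi(\xi,\zeta)=\inf_{\mathbf c}\Lambda(\mathbf c;\xi,\zeta).
$$
Here $\xi$ and $\zeta$ represent the future costs of the light and far regions if the BS only relies on overhearing. Put
$$
L(\xi,\zeta)=2+\frac\xi4+\zeta,\qquad H(\xi)=2+\frac\xi4+\frac{\xi}{\xi+3}.
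$$

**Lemma 2 (Plans).** Let $5\le\xi\le5.3$ and $0\le\zeta\le0.65$. The plan $(1,1)$ has value $L$, and some plan $(c)$ with $9/4\le c\le3$ has value $H$. Every plan with first level in $[1,9/4)$ has value at least $L$. Every plan with first level at least $9/4$ has value at least $H$.

*Proof.* In this range $L<4$ and $H<4$, so we need only consider plans whose levels sum to less than $4$. Levels below $1$ can be deleted. Three cases remain.

- The plan has $k\in\{1,2,3\}$ levels, all in $[1,9/4)$. Its value is at least $k+2^{-k}\xi+\zeta$. This is at least $L$ because $4\le\xi\le8$.
- The plan is a single level $c\in[9/4,4)$. Levels above $3$ are worse than $3$. For $c=2+s^2$ with $s\in[1/2,1]$, the value is $2+\xi/4+s^2+\xi(1-s)^2/3$. Its minimum is $H$, attained at $s=\xi/(\xi+3)$.
- The plan has one level in $[1,9/4)$ and one level $2+s^2\in[9/4,3)$. Its value is at least
$$
3+\frac\xi8+s^2+\frac{\xi(1-s)^2}{6}\ge3+\frac\xi8+\frac{\xi}{\xi+6}>4.\qquad∎
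$$

Let $\sigma_n=1-\theta^n$.

**Lemma 3 (Value Estimates).** For every state $B$ and every $n\ge0$, the following hold.

(a) $V_n(B)\ge\Psi(3ez\sigma_n,\beta\sigma_n)-O(n/\mu^2)$.

(b) If $\mathbf c=(1,1)$, or $\mathbf c=(c)$ with $9/4\le c\le3$, then
$$
V_n(B)\le nr_0+\Lambda(\mathbf c;3ez\sigma_n,\sigma_n)+O(\kappa).
$$

(c) For $t>0$ and $i\notin B$, we have $M_t(B\cup\{i\})<M_t(B)$. In particular, the mixture policy stores the file at every node that can decode it.

*Proof.* See Appendix B. ∎

**Lemma 4 (Postponement).** There is an absolute constant $\gamma\in(0,1]$ such that the following holds for all large $\mu$. Consider a request with remaining lifetime $t\in[0.99\mu,\mu]$, in a state satisfying
$$
\beta=1,\qquad|\ln z+1-t/\mu|\le\mu^{-1/2}. \tag{8}
$$
Suppose that the user is uncovered, the far link is regular, and $\Delta\le1/\mu$. Then the mixture policy chooses a level below $1$.

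*Proof.* See Appendix C. ∎

*3) Proof of Theorem 3.* Theorem 1 and Lemma 3(b) with the plan $(1,1)$ give $W_\mu\le V_{\lceil\mu\rceil}\le5$.

Now run the mixture policy for the first $\mu/100$ units of time, and consider three events.

1. Every request is a sweep at which the heavy and far links are regular. This fails with probability at most $(\mu/100)(4/\mu)=0.04$.
2. At every elapsed time $s\le\mu/100$, the number of requests so far is within $\sqrt\mu/2$ of $s$. By Doob's maximal inequality, this fails with probability at most $0.04$.
3. We have $\Delta\le1/\mu$ at every request. Moreover, for every $k$, the fraction of light nodes with no clear link in the first $k$ requests is within $1/\mu$ of $\theta^k$. This fails with probability $o(1)$, by (7) and by the DKW inequality applied to the indices of the first clear links.

All three events hold with probability at least $0.9$. On their intersection, we show by induction that every level chosen in this period is below $1$.

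Consider a request at elapsed time $s=\mu-t$, and suppose all $k$ earlier levels were below $1$. No node on a regular link could decode those transmissions. Hence the heavy and far nodes do not hold the file. By Lemma 3(c), the light nodes holding it are exactly those that have had a clear link. Therefore
$$
\ln z=-k/\mu+O(1/\mu),\qquad|k-s|\le\sqrt\mu/2+1.
$$
These relations imply (8), and Lemma 4 completes the induction.

With probability at least $0.9$, the heavy node therefore lacks the file throughout this period. The expected cost accrues at a rate of at least $r(B)$, so (6) gives
$$
J_\mu^{\rm mix}\ge0.9\cdot\frac{\mu}{100}\cdot\kappa=0.009\,\gamma\sqrt\mu.\qquad∎
$$

### C. Networks without Shadowing

The special shadowing distribution is not needed for the mixture policy to lose a constant factor as $\mu\to\infty$.

**Proposition 1 (No Shadowing).** For every $\alpha<3/2$ and every sufficiently large $\mu$, there is a network with disjoint service regions and no shadowing in which $J_\mu^{\rm mix}\ge\alpha W_\mu$.

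*Proof.* See Appendix D. ∎

## V. Conclusion

The Poisson average of the fixed-horizon value functions estimates the optimal cost within the sharp factor $\Gamma(\mu)$, which tends to one. Scheduling by this average can nevertheless cost $\Theta(\sqrt\mu)$ times the optimum, because a small error in favor of waiting can be repeated at a constant fraction of the requests. Evaluating the value function at the mean horizon removes this effect and is asymptotically optimal, uniformly over networks. We have not determined the worst case of the mixture policy under log-normal shadowing, or whether $3/2$ is the asymptotic worst case without shadowing.

## Appendix A: Proof of Sharpness in Theorem 1

We first describe a family of networks without shadowing. Fix node prices $x_i>0$ and weights $d_i>0$. For small $\varepsilon>0$, a user lies in the region of node $i$ with probability $\varepsilon d_i$, and then has price $1/\varepsilon$. Otherwise the user is uncovered and has price $\varepsilon$.

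The Bellman operator differs by $O(\varepsilon(1+\|v\|_\infty))$ from
$$
(\mathcal T^0v)(B)=r(B)+\min_{B'\supseteq B}\Big\{\max_{i\in B'\setminus B}x_i+v(B')\Big\},\qquad r(B)=\sum_{i\notin B}d_i,
$$
where an empty maximum is zero. Hence $V_n$, $M_t$ and $W_t$ converge to their counterparts for $\mathcal T^0$ as $\varepsilon\to0$, uniformly for $t\le\mu$. For $M_t$ this follows by dominated convergence, and for $W_t$ from (1) and Grönwall's inequality.

Under $\mathcal T^0$, it is optimal to do all storing at the first request. Thus, for $n\ge1$,
$$
V_n(B)=r(B)+\min_{B'\supseteq B}\Big\{\max_{i\in B'\setminus B}x_i+(n-1)\,r(B')\Big\}. \tag{9}
$$

Now take one node, with weight $1$ and price $a-1$, where $1<a\le\mu+1$. Then $V_n=\min(n,a)$, and (1) becomes
$$
W_t'=1+\min(W_t,a-1)-W_t,\qquad W_0=0.
$$
The solution is $W_t=t$ for $t\le a-1$, and $W_t=a-e^{a-1-t}$ afterwards. So $W_\mu/M_\mu$ tends to the ratio in (4) as $\varepsilon\to0$. Taking the supremum over $a$ proves sharpness. ∎

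## Appendix B: Proof of Lemma 3

*Part (a).* The function $\Psi$ takes values in $[0,4]$. It is nondecreasing and $1$-Lipschitz in each argument. Prefixing a level $c$ to a plan shows that
$$
c+\Psi\big(\xi S(c),\,\zeta\,\mathbf 1\{c<9/4\}\big)=\inf_{\mathbf c:\,c_1=c}\Lambda(\mathbf c;\xi,\zeta)\ge\Psi(\xi,\zeta). \tag{10}
$$

Put $\Psi_n(B)=\Psi(3ez\sigma_n,\beta\sigma_n)$, and let $\chi$ be the indicator that the far link is regular. Every action $(c,B')$ satisfies
$$
z(B')\ge z\theta S(c)-\Delta,\qquad\beta(B')\ge\beta\chi\,\mathbf 1\{c<9/4\}. \tag{11}
$$
By (10) and (11),
$$
c+\Psi_n(B')\ge\Psi(3ez\theta\sigma_n,\beta\chi\sigma_n)-3e\Delta.
$$
Conditional on the user being uncovered, (7) shows that the right side has expectation at least
$$
\Psi(3ez\theta\sigma_n,\beta\sigma_n)-\beta\sigma_n/\mu-O(\mu^{-2}).
$$

Covered users have total probability at most $\mu^{-2}$. By (6), they contribute at least $(3ez+\beta)/\mu$ to $\mathcal T\Psi_n$. Therefore
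$$
\begin{aligned}
\mathcal T\Psi_n(B)&\ge\Psi(3ez\theta\sigma_n,\beta\sigma_n)+\frac{3ez}{\mu}+\frac{\beta(1-\sigma_n)}{\mu}-O(\mu^{-2})\\
&\ge\Psi_{n+1}(B)-O(\mu^{-2}).
\end{aligned}
$$
The last step uses the Lipschitz property and the identities $\sigma_{n+1}=\theta\sigma_n+1/\mu=\sigma_n+(1-\sigma_n)/\mu$. Since $\Psi_0=0$, induction proves (a).

*Part (b).* Consider the policy that stores at every node able to decode, and uses level $y$ on every miss with the following exceptions.

- It uses $c_1$ at the first uncovered request where the heavy price is at most $1$ and the far price is at most $9/4$.
- If the plan has a second level, it uses that level at the next uncovered request.

Let $\tau$ be the index of the last of these requests. Then $\mathbb E\tau=O(1)$, and the choice of these requests is independent of the light links.

The total expected cost is at most $\sum_jc_j$ plus the sum of $\mathbb E\,r(B)$ over the states preceding the $n$ requests. The term $r_0$ in (6) contributes $nr_0$. The other terms contribute $O(\kappa)$ up to request $\tau$. After that request, the heavy node holds the file, and so does the far node if $c_1\ge9/4$.

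Each later request gives any specified node a clear link during a sweep with probability at least $q=(1-2/\mu)/\mu$. Hence, after $\tau+k$ requests, an initially empty light node is still empty with probability at most $(1-q)^k\prod_jS(c_j)$. For the far node, this probability is at most $(1-q)^k\,\mathbf 1\{c_1<9/4\}$. Finally,
$$
\frac1\mu\sum_{k<n}(1-q)^k\le\frac{\sigma_n}{1-2/\mu}=\sigma_n+O(1/\mu).
$$
Substitution in (6) proves (b).

*Part (c).* Suppose $V_n$ is nonincreasing in the state, as is true for $n=0$. We compare $V_{n+1}$ at $B$ and at $B\cup\{i\}$.

If the user is outside region $i$, any action at $B$ can be copied at $B\cup\{i\}$ with no larger total cost.

If the user is in region $i$, the expected total cost from $B$ is at least $\mu^2+nr_0$. The total cost from $B\cup\{i\}$ is $V_n(B\cup\{i\})$, which is at most $nr_0+O(1)$ by (b).

Region $i$ has positive probability, so $V_{n+1}(B\cup\{i\})<V_{n+1}(B)$ for large $\mu$. Induction and averaging over $n$ prove (c). ∎

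## Appendix C: Proof of Lemma 4

Write $N=N_t$, and put
$$
I=\{n:|n-t|\le\mu/100\},\qquad\xi_n=3ez\sigma_n,\qquad L_n=L(\xi_n,\sigma_n),\qquad H_n=H(\xi_n).
$$
Chebyshev's inequality gives $\Pr(N\notin I)=O(1/\mu)$. For large $\mu$ and $n\in I$, we have $z\in[0.99,1]$ and $\sigma_n\in[0.624,0.636]$. Thus $\xi_n\in[5,5.3]$, and Lemma 2 applies.

*Score of waiting.* Consider any action with level $y\le\mu^{-2}$. It does not increase $z$. By Lemmas 2 and 3(b), its score is at most
$$
\mathbb E[\min(L_N,H_N);\,N\in I]+O(\kappa). \tag{12}
$$
Here we used $V_n\le nr_0+O(1)$ for $n\notin I$, and $\mathbb E[Nr_0]\le1/\mu$.

*Score of investing.* Consider any action $(c,B')$ with $c\ge1$. In (11), we have $\beta=\chi=1$ and $\Delta\le1/\mu$. So, for $n\in I$, Lemma 3(a) gives
$$
c+V_n(B')\ge c+\Psi\big(\xi_nS(c),\,\sigma_n\mathbf 1\{c<9/4\}\big)-O(1/\mu).
$$
By (10) and Lemma 2, this is at least $L_n-O(1/\mu)$ if $c<9/4$, and at least $H_n-O(1/\mu)$ otherwise. Which case applies does not depend on $n$. The score is therefore at least
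$$
\min\big\{\mathbb E[L_N;\,N\in I],\;\mathbb E[H_N;\,N\in I]\big\}-O(1/\mu). \tag{13}
$$

*Comparison.* Let $D_n=L_n-H_n$. The bound (13) exceeds the bound (12) by at least
$$
\min\big\{\mathbb E[D_N^+;\,N\in I],\;\mathbb E[D_N^-;\,N\in I]\big\}-O(\kappa). \tag{14}
$$
The definitions of $L$ and $H$ give
$$
D_n=\sigma_n-\frac{ez\sigma_n}{1+ez\sigma_n}=\frac{\sigma_n\,(1-ez\theta^n)}{1+ez\sigma_n}.
$$
By (8), for $n\in I$,
$$
\Big|\ln(ez\theta^n)-\frac{t-n}{\mu}\Big|\le\mu^{-1/2}+O(1/\mu).
$$
Hence there is an absolute constant $c_0>0$ such that, for $n\in I$,
$$
D_n\ge c_0\mu^{-1/2}\ \text{ if }n\ge t+2\sqrt\mu,\qquad D_n\le-c_0\mu^{-1/2}\ \text{ if }n\le t-2\sqrt\mu.
$$
By the central limit theorem, $N$ falls in each of these two parts of $I$ with probability at least $0.01$ for large $\mu$.

Thus (14) is at least $(0.01c_0-O(\gamma))\mu^{-1/2}$, which is positive for a small absolute constant $\gamma$. Every action with level at least $1$ is then strictly worse than waiting. ∎

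## Appendix D: Proof of Proposition 1

Fix a small $\delta>0$, and put $k_0=\lceil\delta\mu\rceil$ and $K=\lceil(1+\delta)\mu\rceil$. We use a network from Appendix A with nodes $k=k_0,\dots,K$, where node $k$ has price $2k^3$. Let $A_k=\{k_0,\dots,k\}$, and choose the weights so that
$$
r(\emptyset)=3K^2,\qquad r(A_k)=3(K^2-k^2).
$$

We first work with the limiting operator $\mathcal T^0$. By (9), $V_n$ is nonincreasing in the state. So an action from the empty state whose most expensive stored node is $k$ has score at least $2k^3+M_t(A_k)$.

For $k_0\le n-1\le K$, equation (9) gives $V_n(\emptyset)=3K^2n-(n-1)^3$. Separating the cases $B'=A_k$ and $B'\ne A_k$ in (9) also gives
$$
2k^3+V_n(A_k)-V_n(\emptyset)\ge\min\{Q_k(n-1),\,2k^3\}-3k^2, \tag{15}
$$
where $Q_k(u)=(u-k)^2(u+2k)$.

Let $t\in[2\delta\mu,\mu]$. All the quantities involved are polynomially bounded in $n$ and $\mu$. By Poisson tail bounds, the event $|N_t-t|>\mu^{2/3}$ therefore contributes $o(1)$ to their expectations. Outside this event, (15) applies with $n=N_t$, and there are two cases.

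- If $|k-t|>\mu^{3/4}$, the minimum in (15) is $\Omega(\mu^{5/2})$, which dominates $3k^2$.
- If $|k-t|\le\mu^{3/4}$, the minimum is $Q_k(n-1)$. Since $\mathbb E(N_t-1)^3=t^3+t-1$, we obtain
$$
\mathbb EQ_k(N_t-1)-3k^2=Q_k(t)+t-1\ge t-1.
$$

Consequently, for large $\mu$, storing at any node scores at least $1$ more than storing nothing, uniformly for $t\in[2\delta\mu,\mu]$.

This preference persists for small $\varepsilon$, by uniform convergence. The probability that a covered user appears during the lifetime tends to zero with $\varepsilon$. Hence, with probability tending to one, the state remains empty until $t=2\delta\mu$, and
$$
\liminf_{\varepsilon\to0}J_\mu^{\rm mix}\ge3K^2(1-2\delta)\mu.
$$
On the other hand, Theorem 1 gives
$$
\lim_{\varepsilon\to0}W_\mu\le V_{\lceil\mu\rceil}(\emptyset)=\big(3(1+\delta)^2-1+o(1)\big)\mu^3.
$$
The ratio of these two bounds tends to $3/2$ when $\mu\to\infty$ and then $\delta\to0$. ∎
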